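# On the Noise Tolerance of Accelerated Subspace Iteration for Gap-Free, Tuning-Free PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In private, streaming and decentralized PCA, a symmetric matrix $A$ is available only through noisy products $AX+G$. Momentum speeds up the power method in this model. However, the existing accelerated guarantees need either very small noise or a gap between consecutive eigenvalues, and they need a momentum parameter tuned to the unknown spectrum. This paper removes these requirements in two settings.

*i)* When the momentum is given, we prove accelerated enlarged-gap and gap-free bounds under adversarial noise proportional to the target error.

*ii)* When the spectrum is unknown, we find the momentum from the growth of the iterates. The resulting algorithm reaches spectral error $\sigma_{k+1}+O(\alpha)$ with $O(\sqrt{1+\sigma_{k+1}/\alpha}\,\log d)$ products of width $2k$ and $O(dk)$ memory. It tolerates noise of norm $\alpha$ whose component in the top $k+1$ directions is at most $\alpha\sqrt{k/d}$.

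No algorithm tolerates substantially more noise. We also show that, without a consecutive gap, running the momentum method too long can remove the top eigenvector from its output. We determine the safe number of steps up to a constant factor.

## 1 Introduction

PCA summarizes a symmetric matrix $A\in\mathbb R^{d\times d}$, usually a covariance matrix, by a low-dimensional subspace. Let $\sigma_1\ge\dots\ge\sigma_d$ be its singular values. Large data sets often have $\sigma_k\approx\sigma_{k+1}$, and then the top-$k$ eigenspace is not a stable target. The standard *gap-free* goal is an orthogonal projector $P$ of rank $O(k)$ with

$$\|(I-P)A\|\le\sigma_{k+1}+\alpha. \tag{1}$$

With exact products and $\alpha=\varepsilon\sigma_{k+1}$, block Krylov iteration achieves (1) in $O(\varepsilon^{-1/2}\log d)$ steps. It needs no information about the spectrum (Musco & Musco, 2015).

In many learning problems the products are inexact, because of sampling, privacy noise or limited communication. Hardt & Price (2014) model this by an oracle that answers an orthonormal query $X$ with $AX+G$, where $G$ is adversarial. Each query costs data, privacy or communication, so both the number of queries and the tolerable noise matter.

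For (1), Hardt and Price proposed the noise level $\|G\|\lesssim\alpha$ and $\|U_k^\top G\|\lesssim\alpha\sqrt{k/d}$, where $U_k$ holds the top eigenvectors. Spherical noise has this ratio. Their Conjecture 1.6 concerns the plain power method and allows $O(\varepsilon^{-1}\log d)$ steps.

The natural candidate for the Krylov rate is the *accelerated noisy power method* (ANPM).

> **Algorithm 1: ANPM$(\tau,L)$**, started from an orthonormal $X_0\in\mathbb R^{d\times p}$
>
> Set $W_0=X_0$. For $t=0,\dots,L-1$:
> 1. Query $Y_t=AX_t+G_t$.
> 2. Set $W_1=Y_0/\tau$ if $t=0$, and $W_{t+1}=\frac2\tau Y_tX_t^\top W_t-W_{t-1}$ otherwise.
> 3. Compute a QR factorization $W_{t+1}=X_{t+1}C_{t+1}$.
>
> Return the orthogonal projector $P_L$ onto $\operatorname{range}(W_L)$.

If the $C_t$ are invertible, put $C_0=I$ and $R_t=\frac\tau2C_tC_{t-1}^{-1}$. The update then takes the usual form $X_{t+1}R_{t+1}=Y_t-\beta X_{t-1}R_t^{-1}$, with momentum $\beta=\tau^2/4$.

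The sharpest analysis of ANPM is due to Aguié, Even & Massoulié (2026). It has optimal noise conditions, but its rate depends on $\sigma_k-\sigma_{k+1}$, and its accelerated guarantee needs $\tau\in[\sigma_{k+1},\sigma_k)$. Their rule for finding $\tau$ is a heuristic. This leaves the following problem open.

*Can the Krylov rate be attained from adversarially noisy products, with no eigengap, no knowledge of the spectrum, and noise proportional to the target error?*

We show that it can.

- Theorem 3.1 and Corollary 3.2 give accelerated enlarged-gap and gap-free guarantees for ANPM. They hold for a range of iteration counts, and Proposition 3.3 shows that the upper end of this range is sharp.
- Theorem 4.1 gives a tuning-free algorithm with the same query count and noise tolerance, up to constants. It needs the directional noise bound for one additional eigenvector.
- Proposition 4.3 shows that this noise tolerance is essentially optimal among all algorithms.

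The table compares guarantees for (1) with $\alpha=\varepsilon\sigma_{k+1}$. In the last two rows, the noise in the leading directions must be smaller by a factor $\sqrt{k/d}$.

| | Tolerated noise norm | Block products |
|---|---|---|
| Musco & Musco (2015) | exact products | $O(\varepsilon^{-1/2}\log d)$ |
| Balcan et al. (2016) | order $\varepsilon^2\sigma_{k+1}$ | $O(\varepsilon^{-1}\log(d/\varepsilon))$ |
| This paper | order $\varepsilon\sigma_{k+1}$ | $O(\varepsilon^{-1/2}\log(d/k))$ |

**Related work.** Chebyshev acceleration of subspace iteration goes back to Rutishauser (1970). Its momentum form was studied by P. Xu et al. (2018), and with inexact products by Mai & Johansson (2019).

Balcan et al. (2016) proved unaccelerated bounds in terms of the enlarged gap $\sigma_k-\sigma_{q+1}$, $k\le q\le p$, along with the gap-free bound in the table. Z. Xu & Li (2022) obtained acceleration for the enlarged gap under additional conditions on the noise. Z. Xu (2023) removed those conditions. As Aguié et al. (2026) show, his bound still requires noise of order $\varepsilon^\mu$ times the gap, where $\mu$ grows like the inverse square root of the relative gap.

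Allen-Zhu & Li (2016) obtain accelerated gap-free rates by deflation, given accurate products. Gap-free results for stochastic streams, such as those of Gu et al. (2026), concern a different noise model.

Our starting point is the analysis of inexact Hotelling deflation by Liao, Kim, Barnum & Kyrillidis (2024). Their Lemma 4.4 unrolls a perturbed power iteration along one fixed direction, so that only the action of the perturbation on that direction matters. We apply this idea to a direction that the output has missed, and we let the direction move backward in time.

The backward recurrence is a form of Clenshaw's (1955) summation. We control it by a discrete version of the logarithmic convexity argument of Agmon & Nirenberg (1967). Our long-run counterexample is in the spirit of Millionshchikov's (1969) rotation method.

## 2 Problem Setup and Notations

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\log$ is the natural logarithm. We fix orthonormal eigenvectors $u_j$ of $A$, with eigenvalues $\lambda_j$ ordered so that $\sigma_j=|\lambda_j|$ is nonincreasing. We write $U_k=[u_1,\dots,u_k]$. The letter $C$ denotes an absolute constant that may change between occurrences.

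**Problem setup.** Fix $1\le q\le p<d$. Let $U=U_q$ and $V=[u_{q+1},\dots,u_d]$. Queries are orthonormal $d\times p$ matrices. The noise may depend on $A$, on $X_0$ and on the whole history. All other arithmetic is exact.

**Assumption 2.1.** For some $0\le\eta\le\nu$ and $0<s\le1$, every noise matrix satisfies
$$\|G\|\le\nu,\qquad\|U^\top G\|\le\eta,$$
and the starting matrix satisfies $\|X_0^\top Uv\|\ge s\|v\|$ for all $v\in\mathbb R^q$.

We assume nothing about the spectrum. The only randomness needed is in obtaining the overlap $s$.

**Lemma 2.2** (Hardt & Price, 2014, Lemma 2.5 and the proof of Corollary 1.1). *Let $X_0$ span a uniformly random $p$-dimensional subspace, and let $\kappa\ge1$. With probability at least $1-\kappa^{-\Omega(p+1-q)}-e^{-\Omega(d)}$, the overlap condition holds with*
$$s=\frac{\sqrt p-\sqrt{q-1}}{2\kappa\sqrt d}.$$

## 3 Error Propagation with a Given Momentum

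In this section the parameter $\tau\ge\sigma_{q+1}$ is supplied to the algorithm.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $\tau\ge\sigma_{q+1}$, $0<g\le\tau$ and $0<\varepsilon\le1$. Suppose that $\nu\le\varepsilon g/2000$, $\eta\le sg/2000$, and*
$$250\sqrt{\frac\tau g}\,\log\frac2{\varepsilon s}\ \le\ L\ \le\ \sqrt{\frac\tau g}\Big(\frac g{40\eta}\Big)^2. \tag{2}$$
*Then Algorithm 1 satisfies $\|(I-P_L)U_k\|\le\varepsilon$ for every $k$ with $\sigma_k\ge\tau+g$.*

**Remark 1.** The upper limit in (2) is infinite when $\eta=0$. It is always at least ten times the lower limit. Indeed, $\eta\le\nu$ gives $(g/(40\eta))^2\ge2500/(\varepsilon s)$, and $\log(2/x)\le1/x$ for $x>0$.

**Remark 2.** If $\sigma_k>\sigma_{q+1}$, take $\tau=\max\{\sigma_{q+1},\sigma_k/2\}$ and $g=\sigma_k-\tau$. The number of steps becomes
$$O\Big(\sqrt{\frac{\sigma_k}{\sigma_k-\sigma_{q+1}}}\,\log\frac2{\varepsilon s}\Big).$$
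The gap factor is the square root of the one in Balcan et al. (2016). Their condition on $\eta$ also has an extra factor $\varepsilon$, and they require $\varepsilon\lesssim\sigma_q/(\sigma_k\log d)$. Neither restriction appears here.

In the special case $p=q=k$, the theorem of Aguié et al. (2026) keeps two advantages. It has no upper limit on $L$, and it lets $\eta$ grow with the current overlap.

A single run satisfies Theorem 3.1 at many scales at once, which gives a gap-free bound.

**Corollary 3.2.** *Suppose Assumption 2.1 holds, $\tau\ge\sigma_{q+1}$, $0<g\le\tau$, $\nu\le g/2000$ and $\eta\le sg/2000$. For $L=\lceil750\sqrt{\tau/g}\,\log(2/s)\rceil$,*
$$\|(I-P_L)A\|\le\tau+4g,\qquad \|(I-P_L)U_k\|\le\frac{3g}{\sigma_k-\tau}\quad\text{whenever }\sigma_k>\tau .$$

The upper limit in (2) cannot be dropped.

**Proposition 3.3.** *Let $0<g\le\tau$ and $d\ge p+q+1$. Let $\lambda_j=\tau+g(q+1-j)/q$ for $j\le q$, and $\lambda_j=\tau$ for $j>q$. For every $X_0$ and every $L\ge6q^2\sqrt{\tau/g}$, there is noise with $\|G_t\|\le Cg/q$ for which $P_Lu_1=0$.*

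**Remark 3.** Take $\nu=\eta=Cg/q$ and $\varepsilon=1/2$. Once $q$ is a large multiple of $1/s$, this instance satisfies the noise conditions of Theorem 3.1. For a random start with $p=2q$, a large multiple of $d^{1/3}$ suffices. The upper limit in (2) is then of order $q^2\sqrt{\tau/g}$, so it is sharp. On this instance the method first finds $u_1$ and later loses it.

### 3.1 Proof Overview

Proposition 3.3 shows that the error in $U_k$ need not stay small forever, so we do not look for a contracting angle. We take a unit vector $y$ orthogonal to the output and trace it back to a vector orthogonal to $X_0$.

Put $B=A/\tau$, $E_0=G_0X_0^\top/\tau$, and $E_t=2G_tX_t^\top/\tau$ for $t\ge1$. Since $X_tX_t^\top W_t=W_t$,
$$W_1=(B+E_0)W_0,\qquad W_{t+1}=(2B+E_t)W_t-W_{t-1}, \tag{3}$$
where $\|E_t\|\le2\nu/\tau$ and $\|U^\top E_t\|\le2\eta/\tau$.

Call a matrix $D$ *$r$-split* if it preserves both parts of an orthogonal decomposition $\mathcal H_+\oplus\mathcal H_-$ and has the following properties:

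- on $\mathcal H_+$ it is symmetric, with all eigenvalues of modulus at least $r$;
- on $\mathcal H_-$ it has norm at most $r$.

No gap between the two parts is required. We write $z=z^++z^-$ for the corresponding decomposition of a vector.

The first lemma turns (3) into a one-step recurrence of this type. Let $J=\binom I0\in\mathbb R^{2d\times d}$.

**Lemma 3.4.** *Let $0<g\le\tau$, $h=\frac12\sqrt{g/\tau}$ and $r=h+\sqrt{1+h^2}$. There are $D\in\mathbb R^{2d\times2d}$ and $K\in\mathbb R^{2d\times d}$ with the following properties.*

*(a) With $M_t=D+KE_tJ^\top$, we have $W_t=J^\top M_{t-1}\cdots M_0JX_0$.*

*(b) Both $D$ and $D^\top$ are $r$-split. The space $\mathcal H_+$ is spanned by the vectors $f_j=(u_j,\operatorname{sgn}(\lambda_j)u_j)/\sqrt2$ with $\sigma_j^2\ge(1+h^2)\tau^2$. Each $f_j$ is an eigenvector of both matrices, with an eigenvalue of modulus $\mu_j=\sigma_j/\tau+\sqrt{\sigma_j^2/\tau^2-1}$.*

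*(c) We have $2\|K\|/\tau\le10h/g$, and $K^\top f_j$ is a multiple of $u_j$.*

The transposed recurrence is a noisy power iteration on one vector. By (c), the large noise bound $\nu$ multiplies only $\|z^-\|$. The next lemma shows that, for noise of this form, a single fast step forces the vector toward $\mathcal H_+$.

**Lemma 3.5.** *Let $D$ be $r$-split with $r\ge1$, and let $0<h\le1$. Suppose that for $0\le t<L$,*
$$z_{t+1}=Dz_t+e_t,\qquad\|e_t\|\le h\big(a\|z_t^-\|+b\|z_t\|\big),$$
*where $a,b\ge0$, $a+b\le1/100$ and $32hb^2L\le1$. Call step $m$* fast *if $\|z_m\|>r(1+h/2)\|z_{m-1}\|$. If some step $m\in\{1,\dots,L\}$ is fast, then $z_L^+\ne0$ and*
$$\|z_L^-\|\le\sqrt2\,\big(e^{-h(L-m)/30}+30b\big)\|z_L\| .$$

The overlap condition prevents the backward orbit of $y$ from ending close to $\mathcal H_+$. Hence none of its early steps is fast. Unrolling those steps along the leading directions, as Liao et al. (2024) do, gives the following bound.

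**Lemma 3.6.** *Under the hypotheses of Theorem 3.1, put $\Lambda=r(1+h)$. Then $\Lambda\le3$, and $\mu_j\ge\Lambda$ whenever $\sigma_j\ge\tau+g$. Every unit vector $y$ with $W_L^\top y=0$ satisfies*
$$\sum_{j:\,\sigma_j\ge\tau+g}\mu_j^2\langle u_j,y\rangle^2\le\varepsilon^2\Lambda^2 .$$

Theorem 3.1 follows, since $\|(I-P_L)U_k\|$ is the maximum of $\|U_k^\top y\|$ over such $y$. The remaining proofs are in Appendix A.

## 4 Error Propagation When the Spectrum Is Unknown

Corollary 3.2 is useful only if $\tau$ is close to the relevant singular value. We now find such a $\tau$ from the noisy products themselves.

> **Algorithm 2: Tuning-free ANPM**, with inputs $X_0$, $q$, $s$ and a target accuracy $g>0$
>
> **Test$(\tau,\Delta)$**, for $0<\Delta\le\tau$. Put $h=\frac12\sqrt{\Delta/\tau}$ and $L=\lceil(6/h)\log(2/s)\rceil$. Run ANPM$(\tau,L)$ from $X_0$ and accumulate
> $$\Gamma=\sum_{t=0}^Le^{-4ht}\,W_t^\top W_t\in\mathbb R^{p\times p}.$$
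> Answer *low* if the $q$-th largest eigenvalue of $\Gamma$ is at most $3/h$. Otherwise answer *high*.
>
> 1. For $\tau=g,2g,4g,\dots$, run Test$(\tau,\tau)$ until it answers *low*. Set $[\mathrm{lo},\mathrm{hi}]=[0,2\tau]$.
> 2. While $\mathrm{hi}-\mathrm{lo}>3g$, put $\Delta=(\mathrm{hi}-\mathrm{lo})/3$ and $\tau=\mathrm{lo}+\Delta$. If Test$(\tau,\Delta)$ answers *high*, set $\mathrm{lo}=\tau$. Otherwise set $\mathrm{hi}=\tau+\Delta$.
> 3. Put $\hat\tau=\mathrm{hi}$. Return the output $P$ of ANPM$(\hat\tau,\lceil750\sqrt{\hat\tau/g}\,\log(2/s)\rceil)$, started from $X_0$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds with $\nu\le g/4000$ and $\eta\le sg/4000$. Algorithm 2 stores $O(dp)$ numbers and makes*
$$O\Big(\sqrt{1+\sigma_q/g}\,\log(2/s)\Big)$$
*queries. It finds $\hat\tau\in[\sigma_q,\sigma_q+3g]$, and its output has rank at most $p$ and satisfies*
$$\|(I-P)A\|\le\sigma_q+7g,\qquad\|(I-P)U_k\|\le\frac{6g}{\sigma_k-\sigma_q}\quad\text{whenever }\sigma_k>\sigma_q .$$

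**Remark 4.** The algorithm receives no information about the eigenvalues, and its cost does not depend on $\sigma_1$. Lemma 2.2 supplies $s$ from the dimensions alone.

**Corollary 4.2.** *Let $q=k+1$, $p=2k<d$, $\alpha>0$ and $\kappa\ge1$. Suppose that $\|G\|\le\alpha$ and $\|U_{k+1}^\top G\|\le\alpha\sqrt{k/d}$ at every query. Run Algorithm 2 from a random $X_0$, with $s=\sqrt{k/d}/(5\kappa)$ and $g=20000\kappa\alpha$. With probability at least $1-\kappa^{-\Omega(k)}-e^{-\Omega(d)}$, it makes $O(\sqrt{1+\sigma_{k+1}/\alpha}\,\log(\kappa d/k))$ queries and achieves*
$$\|(I-P)A\|\le\sigma_{k+1}+O(\kappa\alpha).$$

This follows from Theorem 4.1 and Lemma 2.2, since $(\sqrt2-1)/2\ge1/5$.

**Remark 5.** For an output of rank at most $k$, the last run can use $k$ random columns, with $p=q=k$ in Corollary 3.2. The overlap is then of order $1/\sqrt{kd}$, which tightens the condition on $\eta$. For rank one and large $d$, relative error $\varepsilon$ requires $\Omega(\varepsilon^{-1/2}\log d)$ products even without noise (Bakshi & Narayanan, 2023). The query count is therefore optimal in that case.

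Theorem 4.1 allows any accuracy above a constant multiple of $\max\{\nu,\eta/s\}$. Both terms are needed.

**Proposition 4.3.** *Let $2\le q\le p\le d/21$, $\sigma>0$ and $0\le\eta\le\nu$. Consider any randomized algorithm that makes at most $N\ge1$ queries and returns an orthogonal projector $P$ of rank at most $p$. There are a matrix $A\succeq0$ with $\sigma_2=\dots=\sigma_d=\sigma$, an eigenbasis, and an oracle obeying the noise bounds of Assumption 2.1, such that with probability at least $0.8$,*
$$\|(I-P)A\|\ge\sigma+\frac1C\max\Big\{\nu,\ \eta\sqrt{\frac d{p+\log N}}\Big\}.$$

**Remark 6.** For $s$ of order $\sqrt{p/d}$, this matches Theorem 4.1 up to constants when $\log N=O(p)$. In general, the second terms differ by a factor of order $\sqrt{1+(\log N)/p}$.

### 4.1 What Does the Growth of the Iterates Reveal?

Without noise, $W_t=T_t(A/\tau)X_0$, where $T_t$ is the Chebyshev polynomial. This matrix grows exponentially in $q$ directions exactly when $\sigma_q>\tau$.

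With noise, the last iterate is difficult to interpret. During the search $\tau$ may lie below $\sigma_{q+1}$, so some growing directions receive the full noise $\nu$. Different directions may then show their growth at different times. The matrix $\Gamma$ records growth at all times in one quadratic form, and this is enough for a reliable test.

**Lemma 4.4.** *Suppose Assumption 2.1 holds with $\nu\le\Delta/4000$ and $\eta\le s\Delta/4000$, where $0<\Delta\le\tau$.*

*(a) If $\sigma_q\le\tau$, then Test$(\tau,\Delta)$ answers* low.

*(b) If $\sigma_q\ge\tau+\Delta$, then Test$(\tau,\Delta)$ answers* high.

### 4.2 Proof Overview of Theorem 4.1

For Lemma 4.4(a), we consider combinations of the starting columns whose final state has no component in $\mathcal H_+$. This imposes at most $q-1$ linear constraints. After a rescaling of $\mathcal H_-$, Lemma 3.5 shows that these combinations never take a fast step. Thus $\Gamma$ is small on a subspace of codimension at most $q-1$.

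For part (b), we unroll (3) along $U$, where the noise is at most $\eta$. The noise can cancel the growth there only if the iterates were already large, and $\Gamma$ detects either outcome.

A test at resolution $\Delta$ costs $O(\sqrt{\tau/\Delta}\,\log(2/s))$ queries. The resolutions in Step 2 decrease geometrically, so the whole search has the same order of cost as the final run. Appendix B gives the details.

## 5 Conclusion and Future Work

The gap-free Krylov rate can be attained from adversarially noisy products, with $O(dk)$ memory, no spectral information and essentially optimal noise tolerance. The proof follows a missed direction backward through the iteration and charges it only for the noise acting on that direction.

Three questions remain. Algorithm 2 needs a target accuracy above the noise level, and we do not know how to adapt to an unknown noise level. It uses the directional bound on $k+1$ eigenvectors, whereas $k$ suffice when the momentum is given. Finally, we assume exact arithmetic outside the oracle. Since $W_t$ can be ill-conditioned, a floating-point version of the test needs its own analysis.

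## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.4

Let $\omega(x)=\max\{h,\sqrt{|x^2-1|}\}$ and $\Omega=\omega(B)$. Define
$$D=\begin{pmatrix}B&\Omega\\(B^2-I)\Omega^{-1}&B\end{pmatrix},\qquad K=\begin{pmatrix}I\\B\Omega^{-1}\end{pmatrix}.$$

(a) Put $Z_0=0$ and $Z_t=BW_t-W_{t-1}$ for $t\ge1$. By (3), for every $t\ge0$,
$$W_{t+1}=BW_t+Z_t+E_tW_t,\qquad Z_{t+1}=(B^2-I)W_t+BZ_t+BE_tW_t .$$
So the stacked matrix $\binom{W_t}{\Omega^{-1}Z_t}$ starts at $JX_0$ and is multiplied by $M_t$ at time $t$.

(b) The planes spanned by $(u_j,0)$ and $(0,u_j)$ are mutually orthogonal and invariant under $D$. Write $x=\lambda_j/\tau$ and $\omega=\omega(x)$. On the $j$-th plane, $D$ is
$$\begin{pmatrix}x&\omega\\(x^2-1)/\omega&x\end{pmatrix}.$$
There are three cases.

- If $x^2\ge1+h^2$, the block is symmetric. Its eigenvector $f_j$ has an eigenvalue of modulus $|x|+\omega=\mu_j\ge r$. The other eigenvalue has modulus $1/\mu_j\le1$.
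- If $x^2\le1-h^2$, the block is a rotation.
- Otherwise $\omega=h$, and both off-diagonal entries have modulus at most $h$. The norm of the block is at most $|x|+h\le r$.

The same statements hold for the transposed blocks.

(c) We have $x^2\le1+\omega(x)^2$ and $h\le1/2$. Therefore $\|K\|^2\le2+h^{-2}\le1.5h^{-2}$, and
$$\frac{2\|K\|}\tau\le\frac{2.5}{h\tau}=\frac{10h}g .$$
Both blocks of $K$ are functions of $B$, so $K^\top f_j$ is a multiple of $u_j$. ∎

### A.2 Proof of Lemma 3.5

Replace $z_t$, $D$ and $e_t$ by $z_t/r^t$, $D/r$ and $e_t/r^{t+1}$. The noise bound still holds because $r\ge1$, so we may assume $r=1$. Note that $\|e_t\|\le h\|z_t\|/100$.

Let $S$ equal $|D|$ on $\mathcal H_+$ and the identity on $\mathcal H_-$. Then $S\succeq I$ and $\|S^{-1}D\|\le1$. For $z\ne0$, define
$$\phi(z)=1-\frac{\|S^{-1}z\|^2}{\|z\|^2}\in[0,1),\qquad\chi(z)=\frac{\|z^-\|}{\|z^+\|+\|z^-\|}.$$

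**Step 1: a fast step makes $\phi$ large.** We have $\|S^{-1}z_m\|\le(1+h/100)\|z_{m-1}\|$. Since step $m$ is fast,
$$\frac{\|S^{-1}z_m\|}{\|z_m\|}\le\frac{1+h/100}{1+h/2}\le1-0.32h .$$
It follows that $\phi(z_m)\ge h/2$.

In Steps 2 and 3, consider one update $z'=Dz+e$ with $\phi:=\phi(z)\ge h/4$. By homogeneity, take $\|z\|=1$.

**Step 2: $\chi$ contracts.** Since $S^2\succeq2I-S^{-2}$ and $\phi=\|z^+\|^2-\|S^{-1}z^+\|^2$,
$$\|Dz^+\|^2=\|Sz^+\|^2\ge\|z^+\|^2+\phi\ge\big(\|z^+\|+\phi/3\big)^2 .$$
Put $\ell=\|z^+\|+\|z^-\|\in[1,\sqrt2]$. Then
$$\|z'^+\|\ge\|z^+\|+\frac h{12}-\frac h{100}\ge\|z^+\|+\frac{h\ell}{20},\qquad\|z'^-\|\le\Big(1+\frac h{100}\Big)\|z^-\|+hb\ell. \tag{4}$$
In particular $z'\ne0$. The ratio $\chi(z')$ increases with $\|z'^-\|$ and decreases with $\|z'^+\|$, so
$$\chi(z')\le\frac{(1+h/100)\chi(z)+hb}{1+h/20}\le\Big(1-\frac h{30}\Big)\chi(z)+hb. \tag{5}$$

**Step 3: $\phi$ is almost nondecreasing.** Let $F=S^{-2}-(1-\phi)I$ and $R=\|FSz\|$. We have $z^\top Fz=0$ and $F\preceq I$, and $F=\phi I$ on $\mathcal H_-$. Treating $\mathcal H_+$ and $\mathcal H_-$ separately gives
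$$R\ge\phi\|z^-\|,\qquad\|FDz\|\le R,\qquad(Dz)^\top F(Dz)\le z^\top FS^2z .$$
The identity $S^2-(1-\phi)^{-1}I=-(1-\phi)^{-1}FS^2$, together with $z^\top Fz=0$, gives
$$z^\top FS^2z=-\frac{R^2}{1-\phi}\le-R^2 .$$
Consequently,
$$\big(\phi-\phi(z')\big)\|z'\|^2=z'^\top Fz'\le-R^2+2R\|e\|+\|e\|^2\le-\frac{R^2}2+3\|e\|^2\le-\frac{h^2}{32}\|z^-\|^2+3\|e\|^2 .$$

If $\|z^-\|\ge1/2$, the last expression is negative, because $\|e\|\le h/100$.

If $\|z^-\|<1/2$, we use $3\|e\|^2\le6h^2a^2\|z^-\|^2+6h^2b^2$ and $6a^2\le1/32$. The last expression is then at most $6h^2b^2$. Also $\|z'\|^2\ge\|z^+\|^2\ge3/4$ by (4).

In both cases,
$$\phi(z')\ge\phi(z)-8h^2b^2 .$$

**Step 4: iteration.** By hypothesis $8h^2b^2L\le h/4$. Induction from Step 1 gives $\phi(z_t)\ge h/4$ for $m\le t\le L$. Since $\phi$ vanishes on $\mathcal H_-$, we get $z_L^+\ne0$. Iterating (5) gives $\chi(z_L)\le e^{-h(L-m)/30}+30b$. Finally, $\|z^-\|\le\sqrt2\,\chi(z)\|z\|$ for every $z\ne0$. ∎

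### A.3 Proof of Lemma 3.6

Since $r\le1+h+h^2/2$ and $h\le1/2$, we have $\Lambda\le1+2h+2h^2\le3$. If $\sigma_j\ge\tau+g$, then $\sigma_j/\tau\ge1+4h^2$. Hence $f_j\in\mathcal H_+$ and $\mu_j\ge1+4h^2+\sqrt8\,h\ge\Lambda$.

**The backward orbit.** Put $z_0=Jy$ and
$$z_{t+1}=M_{L-1-t}^\top z_t=D^\top z_t+e_t,\qquad e_t=JE_{L-1-t}^\top K^\top z_t .$$
Because $\tau\ge\sigma_{q+1}$, every $f_j\in\mathcal H_+$ has $j\le q$. Lemma 3.4(c) then gives $V^\top K^\top z_t^+=0$. Inserting $I=UU^\top+VV^\top$ before $K^\top$ yields
$$\|e_t\|\le h\big(a\|z_t^-\|+b\|z_t\|\big),\qquad a=\frac{10\nu}g\le\frac\varepsilon{200},\quad b=\frac{10\eta}g\le\frac s{200}.$$
Without the insertion we also get $\|e_t\|\le ha\|z_t\|$. The upper limit in (2) is exactly the condition $32hb^2L\le1$. So Lemma 3.5 applies to this orbit.

**Its endpoint.** Let $v=J^\top z_L$. By Lemma 3.4(a), $X_0^\top v=W_L^\top y=0$. The form of the $f_j$ gives $V^\top J^\top z_L^+=0$ and $\|J^\top z_L^+\|=\|z_L^+\|/\sqrt2$. By Lemma C.1,
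$$\|z_L^-\|\ge\|V^\top v\|\ge s\|v\|\ge s\Big(\frac{\|z_L^+\|}{\sqrt2}-\|z_L^-\|\Big).$$
Thus $\|z_L^+\|\le2\sqrt2\,\|z_L^-\|/s$, and
$$\|z_L^-\|\ge\frac s3\|z_L\|. \tag{6}$$

**No early step is fast.** Let $n=\lceil(3/h)\log(2/\varepsilon)\rceil\le(4/h)\log(2/\varepsilon)$. The lower limit in (2) is $(125/h)\log(2/(\varepsilon s))$, so
$$L-n\ge\frac{120}h\log\frac2s\ge\frac{30}h\log\frac{16}s .$$
If some step $m\le n$ were fast, Lemma 3.5 would give $z_L\ne0$ and
$$\|z_L^-\|\le\sqrt2\Big(\frac s{16}+\frac{3s}{20}\Big)\|z_L\|<\frac s3\|z_L\| .$$
This contradicts (6). Hence $\|z_t\|\le\rho^t$ for $t\le n$, where $\rho=r(1+h/2)$. Note that $\rho/\Lambda\le1-h/3$.

**Unrolling.** Let $\Pi$ project onto the span of the $f_j$ with $\sigma_j\ge\tau+g$. Let $D_*$ be the restriction of $D^\top$ to this span, so that $\|D_*^{-1}\|\le1/\Lambda$. From $\Pi z_{t+1}=D_*\Pi z_t+\Pi e_t$ we get
$$D_*\Pi z_0=D_*^{-(n-1)}\Pi z_n-\sum_{t<n}D_*^{-t}\Pi e_t .$$
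Therefore
$$\|D_*\Pi z_0\|\le\Lambda\Big(\frac\rho\Lambda\Big)^n+ha\sum_{t\ge0}\Big(\frac\rho\Lambda\Big)^t\le\frac{\varepsilon\Lambda}2+3a\le\frac{\varepsilon\Lambda}{\sqrt2}.$$
The square of the left side equals $\frac12\sum_{\sigma_j\ge\tau+g}\mu_j^2\langle u_j,y\rangle^2$. This proves the lemma, and with it Theorem 3.1. ∎

### A.4 Proof of Corollary 3.2

For each $\Delta\in[g,\tau]$, we apply Lemma 3.6 with $(g,\varepsilon)$ replaced by $(\Delta,g/\Delta)$. The noise conditions hold. The lower limit in (2) holds because $x^{-1/2}\log x\le1$ for $x\ge1$, which gives
$$\sqrt{\frac\tau\Delta}\log\frac{2\Delta}{gs}\le\sqrt{\frac\tau g}\Big(\log\frac2s+1\Big)\le3\sqrt{\frac\tau g}\log\frac2s .$$
The upper limit increases with $\Delta$. At $\Delta=g$ it is at least $2500s^{-2}\sqrt{\tau/g}\ge L$.

Let $y$ be a unit vector with $W_L^\top y=0$, and write $y_j=\langle u_j,y\rangle$. We obtain
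$$m(\Delta):=\sum_{\sigma_j\ge\tau+\Delta}y_j^2\le\min\{1,g^2/\Delta^2\}\qquad(0<\Delta\le\tau). \tag{7}$$
At $\Delta=\tau$, the bounds $\mu_j\ge\sigma_j/\tau$ and $\Lambda\le3$ also give
$$\sum_{\sigma_j\ge2\tau}\sigma_j^2y_j^2\le9g^2. \tag{8}$$
By (7),
$$\sum_j\min\{\sigma_j,2\tau\}^2y_j^2\le\tau^2+\int_0^\tau2(\tau+\Delta)\,m(\Delta)\,d\Delta\le\tau^2+8\tau g .$$
Adding (8) gives $\|Ay\|^2\le\tau^2+8\tau g+9g^2\le(\tau+4g)^2$. Maximizing over $y$ proves the first claim. The second claim follows from (7) when $\sigma_k\le2\tau$, and from (8) otherwise. ∎

### A.5 Proof of Proposition 3.3

We construct a backward orbit that starts at $u_1$ and moves slowly down the spectrum.

The eigenspace of $\tau$ has dimension at least $p+1$, so we may choose $u_{q+1}$ in it with $X_0^\top u_{q+1}=0$. Put $\gamma=g/\tau$, $n=\lceil q/\sqrt\gamma\rceil$ and $\psi(x)=\frac\pi2(3x^2-2x^3)$. Define a curve of unit vectors as follows:

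- $v_t=u_1$ for $t\le n$;
- $v_t=\cos(\psi(t/n-j))\,u_j+\sin(\psi(t/n-j))\,u_{j+1}$ for $jn\le t\le(j+1)n$ and $1\le j\le q$;
- $v_t=u_{q+1}$ for $t\ge(q+1)n$.

The derivative of this curve is bounded by $C/n$ and is $C/n^2$-Lipschitz. With $x_t=v_t^\top Bv_t\in[1,1+\gamma]$, we have $\|(B-x_tI)v_t\|\le\gamma/q$.

Define scalars by $a_{-1}=0$, $a_0=1$ and $a_{t+1}=2x_ta_t-a_{t-1}$. Let $\theta>0$ satisfy $\cosh\theta=1+\gamma$. Then $\sinh\theta\le\sqrt{3\gamma}$, and $\theta\ge\sqrt\gamma$ by Lemma C.2(b) with $h=\sqrt\gamma/2$.

The ratio $a_{t+1}/a_t=2x_t-a_{t-1}/a_t$ increases with $x_t$ and with the preceding ratio. Comparison with the constant sequence $x_t=1+\gamma$ gives, by induction,
$$1\le\frac{a_{t+1}}{a_t}\le\frac{\sinh((t+2)\theta)}{\sinh((t+1)\theta)}=\cosh\theta+\sinh\theta\,\coth((t+1)\theta).$$
For $t\ge n-1$ the right side is at most $1+C\sqrt\gamma$. Hence $0\le a_{t+1}-a_{t-1}\le C\sqrt\gamma\,a_t$ for $t\ge n$.

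Put $y_t=a_tv_t$ and $\xi_t=y_{t+1}+y_{t-1}-2By_t$. Then
$$\xi_t=(a_{t+1}-a_{t-1})(v_{t+1}-v_t)+a_{t-1}(v_{t+1}-2v_t+v_{t-1})-2a_t(B-x_tI)v_t .$$
This vanishes for $0\le t<n$. For $t\ge n$,
$$\|\xi_t\|\le Ca_t\Big(\frac{\sqrt\gamma}n+\frac1{n^2}+\frac\gamma q\Big)\le\frac{Ca_t\gamma}q .$$

Choose $G_0=0$ and
$$G_{L-1-t}=\frac\tau{2a_t^2}\,y_t\xi_t^\top X_{L-1-t}\qquad(0\le t\le L-2).$$
These matrices have norm at most $Cg/q$, and $y_t^\top E_{L-1-t}W_{L-1-t}=\xi_t^\top W_{L-1-t}$. By (3), the row vector
$$y_t^\top W_{L-t}-y_{t-1}^\top W_{L-t-1}$$
is therefore the same for all $0\le t\le L-1$.

At $t=0$ it equals $u_1^\top W_L$. At $t=L-1$ it equals $(By_{L-1}-y_{L-2})^\top X_0$. Since $L\ge6q^2/\sqrt\gamma\ge(q+1)n+2$, both $y_{L-1}$ and $y_{L-2}$ are multiples of $u_{q+1}$. The latter expression thus vanishes, and $u_1^\top W_L=0$. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.4

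Apply Lemma 3.4 with $g=\Delta$. Since $h\le1/2$, we have $\sum_{t\ge0}e^{-ht}\le4/(3h)$.

**(a)** Since $\sigma_q\le\tau$, every $f_j\in\mathcal H_+$ has $j\le q-1$. For $c\in\mathbb R^p$, let $z_t=M_{t-1}\cdots M_0JX_0c$. The condition $z_L^+=0$ defines a subspace of $\mathbb R^p$ of codimension at most $q-1$. Fix a unit vector $c$ in it.

We have $z_{t+1}=Dz_t+e_t$ with $e_t=KE_tJ^\top z_t$. By Lemma 3.4(c), $(Kv)^+=(KUU^\top v)^+$ for every $v$. Therefore
$$\|e_t\|\le\frac h{400}\|z_t\|,\qquad\|e_t^+\|\le\frac{hs}{400}\|z_t\| .$$

Rescale by setting $\tilde z_t=z_t^++sz_t^-$. Then $\tilde z_{t+1}=D\tilde z_t+\tilde e_t$, where $\tilde e_t=e_t^++se_t^-$ satisfies
$$\|\tilde e_t\|\le\frac{hs}{200}\|z_t\|\le h\Big(\frac1{200}\|\tilde z_t^-\|+\frac s{200}\|\tilde z_t\|\Big).$$
The test has $L\le6/(hs)+1\le1250/(hs^2)$. So Lemma 3.5 applies with $a=1/200$ and $b=s/200$.

Because $\tilde z_L^+=0$, no step of the rescaled orbit is fast. Hence $\|z_t^+\|\le\|\tilde z_t\|\le\rho^t$ for all $t\le L$, where $\rho=r(1+h/2)$. The inequality
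$$\|z_{t+1}^-\|\le r\|z_t^-\|+\frac h{400}\big(\|z_t^+\|+\|z_t^-\|\big)$$
then gives $\|z_t^-\|\le\rho^t$ by induction.

Since $r=e^{\operatorname{arsinh}h}\le e^h$, we have $\rho\le e^{3h/2}$. Thus $\|W_tc\|^2\le\|z_t\|^2\le2e^{3ht}$, and
$$c^\top\Gamma c\le2\sum_{t\ge0}e^{-ht}\le\frac3h .$$
By the Courant–Fischer theorem, the test answers *low*.

**(b)** Suppose the test answers *low*. Then $c^\top\Gamma c\le(3/h)\|c\|^2$ on a subspace of dimension $p-q+1$. This subspace meets the $q$-dimensional row space of $U^\top X_0$. So there is a unit vector $c$ with
$$c^\top\Gamma c\le3/h,\qquad\|U^\top X_0c\|\ge s .$$
Put $w_t=W_tc$. By Cauchy–Schwarz,
$$\sum_{i\le L}e^{-5hi/2}\|w_i\|\le\Big(\sum_{i\ge0}e^{-hi}\Big)^{1/2}(c^\top\Gamma c)^{1/2}\le\frac2h .$$

The diagonal matrix $B_q=U^\top BU$ has entries of modulus at least $1+4h^2$. Also $\|U^\top E_i\|\le2\eta/\tau\le h^2s/500$. Project (3) onto $U$ and apply Lemma C.2. For every $t\le L$,
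$$\|T_t(B_q)^{-1}U^\top w_t\|\ge s-\frac{h^2s}{500}\cdot\frac2{5h}\sum_{i<t}e^{-5hi/2}\|w_i\|\ge\frac s2 .$$
By Lemma C.2(b) again, $\|w_t\|\ge(s/4)e^{5ht/2}$. Since $e^{hL}\ge64/s^2$,
$$c^\top\Gamma c\ge\frac{s^2}{16}\sum_{t=1}^Le^{ht}\ge\frac{s^2}{16}\cdot\frac{e^{hL}-1}h\ge\frac{63}{16h}>\frac3h .$$
This is a contradiction. ∎

### B.2 Proof of Theorem 4.1

Every test has $g\le\Delta\le\tau$, so Lemma 4.4 applies. The answer *high* implies $\sigma_q>\tau$, and the answer *low* implies $\sigma_q<\tau+\Delta$.

**Accuracy.** Step 1 stops at some $\tau_0\le\max\{g,2\sigma_q\}$, with $\sigma_q\in[0,2\tau_0]$. Each pass of Step 2 keeps $\sigma_q$ in the interval and multiplies the length by $2/3$. The length never falls below $2g$. Hence $\hat\tau\ge2g$ and $\sigma_q\le\hat\tau\le\sigma_q+3g$.

Corollary 3.2 now gives $\|(I-P)A\|\le\hat\tau+4g\le\sigma_q+7g$. The bound for $U_k$ is trivial if $\sigma_k-\sigma_q\le6g$. Otherwise $\sigma_k-\hat\tau\ge(\sigma_k-\sigma_q)/2$, and the bound follows from the same corollary.

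**Cost.** Step 1 runs $1+\log_2(\tau_0/g)=O(\sqrt{\tau_0/g})$ tests, each with $O(\log(2/s))$ queries.

In Step 2, we have $\tau\le2\tau_0$, and the values of $\Delta$ form a geometric sequence whose terms exceed $g$. The costs $O(\sqrt{\tau_0/\Delta}\,\log(2/s))$ therefore sum to $O(\sqrt{\tau_0/g}\,\log(2/s))$.

Step 3 obeys the same bound, and $\tau_0/g\le1+2\sigma_q/g$. At any time the algorithm stores a constant number of $d\times p$ and $p\times p$ matrices. ∎

### B.3 Proof of Proposition 4.3

Fix orthonormal vectors $u_2,\dots,u_q$. Draw $u_1=u$ uniformly from the unit sphere of their orthogonal complement, and let $A=\sigma I+\delta uu^\top$.

Suppose a projector $P$ of rank at most $p$ is independent of $u$. Then $\mathbb E\|Pu\|^2\le p/(d-q+1)\le1/20$, so $\|Pu\|^2\le1/2$ with probability at least $0.9$. On this event,
$$\|(I-P)A\|^2=\sigma^2+\big((\sigma+\delta)^2-\sigma^2\big)\|(I-P)u\|^2\ge(\sigma+\delta/2)^2 .$$
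We give two oracles that hide $u$.

**First oracle.** Take $\delta=\nu$ and $G=\nu(I-UU^\top)X$. Then $\|G\|\le\nu$ and $U^\top G=0$. The reply is
$$\sigma X+\nu\Big(I-\sum_{j=2}^qu_ju_j^\top\Big)X,$$
which does not depend on $u$. So the output is independent of $u$.

**Second oracle.** The oracle replies $\sigma X$ if $\delta\|X^\top u\|\le\eta$, and $AX$ otherwise. In both cases $\|G\|\le\eta\le\nu$.

Compare this run with one that uses the same internal randomness and always receives $\sigma X$. The queries and output of the comparison run are independent of $u$. For each of its queries, $u\mapsto\|X^\top u\|$ is 1-Lipschitz and has mean at most $\sqrt{2p/d}$. Concentration on the sphere and a union bound show that, with probability at least $0.9$, all these queries satisfy
$$\|X^\top u\|\le C\sqrt{(p+\log N)/d}.$$
For $\delta=C^{-1}\eta\sqrt{d/(p+\log N)}$, the two runs coincide on this event.

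Use the oracle with the larger $\delta$. The error is at least $\sigma+\delta/2$ with probability at least $0.8$ over $u$ and the algorithm. By averaging, the same holds for some fixed $u$. ∎

## C Auxiliary Lemmas

**Lemma C.1.** *Under Assumption 2.1, $X_0^\top v=0$ implies $\|V^\top v\|\ge s\|v\|$.*

*Proof.* The overlap condition gives $\|(I-X_0X_0^\top)U\|^2\le1-s^2$. Hence
$$\|U^\top v\|^2=\|U^\top(I-X_0X_0^\top)v\|^2\le(1-s^2)\|v\|^2 .$$
The claim follows from $\|U^\top v\|^2+\|V^\top v\|^2=\|v\|^2$. ∎

**Lemma C.2.** *Let $T_t$ and $\mathcal U_t$ be the Chebyshev polynomials of the first and second kind.*

*(a) If $w_1=xw_0+e_0$ and $w_{t+1}=2xw_t-w_{t-1}+e_t$ for $t\ge1$, then*
$$w_t=T_t(x)w_0+\sum_{i<t}\mathcal U_{t-1-i}(x)\,e_i .$$

*(b) Let $0<h\le1/2$ and $|x|=\cosh\theta\ge1+4h^2$ with $\theta>0$. Then $\theta\ge5h/2$, and*
$$|T_t(x)|\ge\tfrac12e^{5ht/2}\quad(t\ge0),\qquad\frac{|\mathcal U_{t-1-i}(x)|}{|T_t(x)|}\le\frac2{5h}\,e^{-5hi/2}\quad(0\le i<t).$$

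*Proof.* Both polynomial families satisfy the homogeneous recurrence, with $(T_0,T_1)=(1,x)$ and $(\mathcal U_{-1},\mathcal U_0)=(0,1)$. Part (a) follows by linearity.

For (b), the function $(\cosh y-1)/y^2$ increases for $y>0$, and $\cosh(5/4)<2$. Hence $\cosh(5h/2)\le1+4h^2$, which gives $\theta\ge5h/2$. The two bounds now follow from
$$|T_t(x)|=\cosh(t\theta)\ge\tfrac12e^{t\theta},\qquad|\mathcal U_{t-1-i}(x)|=\frac{\sinh((t-i)\theta)}{\sinh\theta}\le\frac{e^{(t-i)\theta}}{2\theta}.$$
∎
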